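# A compensated unreconstructed variance criterion and the exact worst-case gap for estimating the dimension of a PCA model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Principal component analysis; Selection criteria; Coloured noise; Identifiability

## Abstract

The consistency theorem of Mnassri, El Adel and Ouladsine for the improved unreconstructed variance (IUV) requires nearly equal signal eigenvalues. This paper proposes a compensated unreconstructed variance (CUV) criterion that needs no such condition. The process has $m$ variables, $q$ sources and unknown positive noise variances. We assume that its noise-weighted leverages are at most a known $\mu<1$, and that its covariance matrix is available up to a known factor $\beta\ge1$ in the semidefinite order. After an explicit number of matrix inversions, CUV returns $q$ whenever the $q$th eigenvalue of the noise-whitened covariance exceeds

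$$\gamma^*(\mu,\beta)=\beta\,\frac{\beta+\sqrt{\beta^2-4\mu(1-\mu)}}{2(1-\mu)}.$$

No criterion has this guarantee in all dimensions with a smaller bound. A variant that needs no leverage bound never overestimates $q$, and it recovers $q$ under small covariance errors whenever all leverages are below $1/2$. For an exact covariance and $q\le m-2$, it succeeds whenever the IUV conditions hold. We also treat finite samples with Gaussian noise and, given a ceiling on the sensor noise, independent variables.

## 1. Introduction

Process monitoring by principal component analysis (PCA) splits the measurement space into a part driven by the process and a residual part that holds the redundancy relations among the sensors. A model with too few components leaves normal variation in the residuals, while one with too many loses relations needed for diagnosis. Choosing the dimension is hardest when the sensors have different unknown noise variances, when some variables have little redundancy, and when the training record is short.

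Three groups of criteria bear on this problem. The first relies on reconstruction. It contains the variance of reconstruction error [2,3] and the IUV criterion of Mnassri, El Adel and Ouladsine [1], which was designed to retain independent variables. The main consistency result of [1] forces the $q$ signal eigenvalues to lie within a factor $q/(q-1)$ of each other.

The second group counts eigenvalues after a rescaling. Guttman [4] obtained lower bounds on $q$ in this way. Fan, Guo and Zheng [5] proved consistency when the sample size $N$ is proportional to $m$, $q=o(m^{1/6})$, and the $q$th correlation eigenvalue exceeds $1+\sqrt{m/N}$. Landa and Kluger [6] equalize the noise before counting, for large matrices whose rank is small relative to their size.

The third group splits the covariance into a diagonal part and a low-rank part. For an exact covariance, Anderson and Rubin [7] gave identifiability conditions, and Saunderson et al. [8] proved that trace minimization succeeds when all unweighted leverages are below $1/2$. For a perturbed covariance, stability of the signal subspace is proved in [9–11], with $q$ given. The least restrictive of these theorems, due to Li and Shkolnik [11], needs leverages below $1/9$. Uncertainty in the covariance is also considered by Ciccone et al. [12], and by Farnè [13], who studies the distance to the nearest model with one factor fewer.

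Our objective is to find the exact eigenvalue gap that guarantees recovery of $q$, given bounds on the leverages and on the relative covariance error. Theorem 1 attains this gap with a reconstruction criterion, for any spread of the signal eigenvalues and of the noise variances. Theorem 2 shows that the gap is necessary in the worst case. Theorem 3 treats unknown leverages. Identifiability from an exact covariance at leverage below $1/2$ is already known [8]. To our knowledge, the general threshold and stable recovery up to $1/2$ are new.

Section 2 gives the model and Section 3 analyses the earlier criteria. Section 4 presents the proposed criterion and its consistency, and Section 5 gives two examples. The two longer proofs are in the appendices.

## 2. Process model and properties

We write $A\preceq B$ when $B-A$ is positive semidefinite, $n_+(A)$ for the number of positive eigenvalues of $A$, and $\xi_i$ for the $i$th coordinate vector. Matrix norms are operator norms.

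### 2.1. Gap and leverages

The measurements are $x=Es+e\in\mathbb R^m$, where $E$ has $q<m$ linearly independent columns. The sources $s$ have identity covariance and are independent of the noise $e$. The noise is coloured in the sense of [1]: its covariance $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_m)$ has unknown positive entries. Thus

$$\Sigma=EE^T+\Psi. \tag{1}$$

The matrix $\Psi^{-1/2}\Sigma\Psi^{-1/2}$ has $q$ eigenvalues above one, and the others equal one. Its $q$th largest eigenvalue $\gamma$ is called the *gap*, with $\gamma=\infty$ if $q=0$.

Let $P_0$ be the orthogonal projector onto the range of $\Psi^{-1/2}E$. The *leverages* are $h_i=(P_0)_{ii}$, and $h=\max_i h_i$. If $h_i<1$, the vector $v=\psi_i^{1/2}\Psi^{-1/2}(I-P_0)\xi_i/(1-h_i)$ satisfies

$$v_i=1,\qquad E^Tv=0,\qquad v^T\Sigma v=\frac{\psi_i}{1-h_i},\qquad \sum_{j\ne i}\psi_jv_j^2=\frac{h_i\psi_i}{1-h_i}. \tag{2}$$

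This vector is a redundancy relation that reconstructs variable $i$ from the others. When $h_i\le1/2$, the reconstruction is no noisier than sensor $i$ itself.

A source that enters only one variable is called *private*. Such sources produce independent and quasi-independent variables. Their variance can be moved into $\Psi$ without changing $\Sigma$, and Corollary 2 counts them separately.

### 2.2. Imperfect knowledge of the covariance

**Hypothesis 1.** A symmetric matrix $C$ and a number $\beta\ge1$ are given, with $\Sigma\preceq C\preceq\beta\Sigma$.

An exact covariance corresponds to $\beta=1$. The hypothesis covers correlated noise, through $C=EE^T+\Omega$ with $\Psi\preceq\Omega\preceq\beta\Psi$. It also covers sampling error.

**Lemma 1.** *Let the $N$ noise vectors be independent $\mathcal N(0,\Psi)$ vectors. Let the source values be any fixed sequence with sample covariance $I_q$. Suppose that*

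$$\varepsilon=\frac{2\sqrt m+\sqrt{2\ln(3/\alpha)}}{\sqrt{N-1}}<\frac13 .$$

*If $\hat\Sigma$ is the sample covariance, then with probability at least $1-\alpha$ Hypothesis 1 holds for $C=\hat\Sigma/(1-3\varepsilon)$ and $\beta=(1+4\varepsilon)/(1-3\varepsilon)$.*

**Proof.** Put $n=N-1$. After centring and an orthogonal transformation of the samples,

$$\Psi^{-1/2}\hat\Sigma\Psi^{-1/2}=(F+G)^T(F+G)/n,$$

where $G$ is an $n\times m$ standard Gaussian matrix and $F^TF/n=\Psi^{-1/2}EE^T\Psi^{-1/2}$.

For a $k\times m$ standard Gaussian matrix, the events $s_{\max}>\sqrt k+\sqrt m+y$ and $s_{\min}<\sqrt k-\sqrt m-y$ each have probability at most $e^{-y^2/2}$ [14]. Apply this to $G$ and to $Q^TG$, where $Q$ is an orthonormal basis of the range of $F$. With probability at least $1-\alpha$, the singular values of $G/\sqrt n$ lie in $[1-\varepsilon,1+\varepsilon]$ and $\|Q^TG\|\le\varepsilon\sqrt n$.

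For any $v$, put $A=\|Fv\|^2/n+\|v\|^2$. Then $2|v^TF^TGv|/n\le\varepsilon A$, so $\|(F+G)v\|^2/n$ lies between $(1-3\varepsilon)A$ and $(1+4\varepsilon)A$. ∎

Any nonsingular sample covariance of the sources can be absorbed into $E$. The lemma therefore applies, by conditioning, to non-Gaussian or autocorrelated sources, with $\gamma$ referring to the training record.

## 3. Analysis of earlier selection criteria

Let $R$ be the correlation matrix of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and orthonormal eigenvectors $p_1,\dots,p_m$. Write $p_{ij}$ for the $i$th entry of $p_j$.

### 3.1. Guttman's criteria

The residual variance of the regression of $x_i$ on the other variables is $1/(\Sigma^{-1})_{ii}$. It lies between $\psi_i$ and $\Sigma_{ii}$, which gives the bounds of [4]:

$$\#\{j:\lambda_j>1\}\le n_+\big(\Sigma-\operatorname{diag}(1/(\Sigma^{-1})_{ii})\big)\le q. \tag{3}$$

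Both counts can miss a source, even with an exact covariance (Section 5.1).

### 3.2. Improved unreconstructed variance criterion

#### 3.2.1. Principle and consistency of the IUV criterion

Put $H_i(\ell)=\sum_{j\le\ell}p_{ij}^2$. In terms of the number $\ell$ of retained components, the criterion of [1] minimizes

$$\mathrm{IUV}(\ell)=\sum_{i=1}^m\frac{\sum_{j\le\ell}p_{ij}^2/\lambda_j}{(R^{-1})_{ii}\,H_i(\ell)^2}. \tag{4}$$

By Eqs. (80) and (81) of [1], the minimum is reached at $q$ if, for every $i$,

$$\frac{\lambda_1}{\lambda_q}\le\frac{H_i(q)}{H_i(\ell)}\quad(\ell<q),\qquad \frac{\lambda_q}{\lambda_{q+1}}\ge1+\frac{H_i(\ell)}{H_i(q)}\quad(\ell>q). \tag{5}$$

#### 3.2.2. Limitation of the IUV criterion

**Proposition 1.** *If $1\le q\le m-2$ and (5) holds, then $(q-1)\lambda_1\le q\lambda_q$ and $\lambda_q>1$.*

**Proof.** Clear the denominators in (5) and sum over $i$, using $\sum_iH_i(\ell)=\ell$. The choice $\ell=q-1$ gives the first claim, which is trivial for $q=1$. The choice $\ell=q+1$ gives $\lambda_{q+1}<\lambda_q/2$. Hence

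$$m=\operatorname{tr}R<\Big(q+1+\frac{m-q}{2}\Big)\lambda_q\le m\lambda_q .\qquad∎$$

In this range, (5) excludes private sources, since moving one into $\Psi$ would contradict (3). Section 5.1 shows that IUV can fail at arbitrarily low noise when the signal eigenvalues are unequal. Removing the condition on their spread therefore requires a different criterion.

## 4. Proposed criterion: compensated unreconstructed variance

### 4.1. Motivations

By (2), an unreconstructed variance contains the noise of the reconstructed sensor and the noise propagated from the other sensors. Lower bounds on the noise variances let us subtract part of the second term, which gives better upper bounds. The leverage bound limits how loose these upper bounds can be, so shrinking them gives new lower bounds.

Repeating a regression on a matrix with reduced diagonal is an old idea, found in the communality iterations of Tryon and Kaiser [15] and of Guttman [16]. The projector identity behind (2) also underlies the constant $1/2$ in [8]. What we add is a shrinkage schedule that keeps both bounds valid at every step and reaches the optimal threshold.

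### 4.2. Principle of the proposed CUV criterion

Fix $\mu\in(0,1)$ and start from $D_0=0$ and $a_0=\infty$. For $t\ge1$, define $U_t=\operatorname{diag}(u_{t,i})$ and $D_t=\operatorname{diag}(d_{t,i})$ by

$$u_{t,i}=\min_{v:\,v_i=1}\Big\{v^TCv-\sum_{j\ne i}d_{t-1,j}v_j^2\Big\},\qquad a_t=\frac{\beta-\mu/a_{t-1}}{1-\mu},\qquad D_t=\frac{U_t}{a_t}. \tag{6}$$

When $C-D_{t-1}$ is positive definite, one inversion gives all the minima:

$$u_{t,i}=d_{t-1,i}+\frac1{[(C-D_{t-1})^{-1}]_{ii}}. \tag{7}$$

As in [1], the selection uses the inverse covariance. Let $\delta_1\le\dots\le\delta_m$ be the eigenvalues of $U_t^{1/2}C^{-1}U_t^{1/2}$, and set

$$\mathrm{CUV}_t(\ell)=\sum_{j=1}^{\ell}(\beta\delta_j-1),\qquad 0\le\ell\le m. \tag{8}$$

The estimate $\hat q_t$ is the smallest minimizer of (8). Equivalently, $\hat q_t=n_+(C-\beta U_t)$. It does not depend on the units of the variables. The first estimate $\hat q_1$ does not use $\mu$, and for $\beta=1$ it is the second count in (3).

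### 4.3. Consistency of the proposed CUV criterion

Let $a_-\le a_+$ be the roots of $(1-\mu)a^2-\beta a+\mu$, so that $\gamma^*(\mu,\beta)=\beta a_+$. This polynomial equals $1-\beta\le0$ at $a=1$. Hence $0<a_-\le1\le a_+$.

**Theorem 1.** *Assume Hypothesis 1 and $h\le\mu<1$. For every $t\ge1$, the recursion (6) is well defined and:*

1. $0<a_t-a_+\le\min\{1/t,\ (a_-/a_+)^{t-1}\}$;
2. $\Psi/a_t\preceq D_t\preceq\Psi\preceq U_t\preceq a_t\Psi$;
3. *$\hat q_t\le q$, with equality if $\gamma>\beta a_t$.*

*In particular, if $\gamma>\gamma^*(\mu,\beta)$, then $\hat q_t=q$ for every $t>\beta/(\gamma-\gamma^*)$.*

For an exact covariance the condition reads

$$\gamma>\max\Big\{1,\ \frac{\mu}{1-\mu}\Big\}. \tag{9}$$

For $\mu\le1/2$, it holds at every noise level. The theorem is proved in the next three subsections.

#### 4.3.1. Bounds on the noise variances

The recursion for $a_t$ can be written as $a_t=a_++a_--a_+a_-/a_{t-1}$. Therefore $r_t=a_t-a_+$ satisfies $r_1=a_-$ and

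$$\frac1{r_t}=\frac{a_+}{a_-}\,\frac1{r_{t-1}}+\frac1{a_-}.$$

Since $a_-\le1\le a_+$, statement 1 follows.

Suppose that $\Psi/a_{t-1}\preceq D_{t-1}\preceq\Psi$, as is the case for $t=1$. Since $C\succeq\Psi$, every $v$ with $v_i=1$ satisfies

$$v^TCv-\sum_{j\ne i}d_{t-1,j}v_j^2\ \ge\ v^T\Psi v-\sum_{j\ne i}\psi_jv_j^2=\psi_i. \tag{10}$$

A quadratic function that is bounded below attains its minimum, so $u_{t,i}$ exists and is at least $\psi_i$. Inserting the vector of (2) into (6) and using $C\preceq\beta\Sigma$ gives

$$u_{t,i}\le\psi_i\,\frac{\beta-h_i/a_{t-1}}{1-h_i}\le a_t\psi_i. \tag{11}$$

The last step holds because the fraction increases with $h_i$ when $\beta\ge1/a_{t-1}$. Thus $\Psi\preceq U_t\preceq a_t\Psi$. Division by $a_t$ completes the induction and proves statement 2.

#### 4.3.2. Case of $\ell>q$

We have $C-\beta U_t\preceq\beta(\Sigma-\Psi)=\beta EE^T$, so $n_+(C-\beta U_t)\le q$. Hence $\beta\delta_\ell\ge1$ for $\ell>q$. The criterion does not decrease after $q$, and $\hat q_t\le q$.

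#### 4.3.3. Case of $\ell\le q$

We have $C-\beta U_t\succeq\Sigma-\beta a_t\Psi$. If $\gamma>\beta a_t$, the right side has $q$ positive eigenvalues. Hence $\beta\delta_\ell<1$ for $\ell\le q$, and the criterion decreases strictly up to $q$. This proves Theorem 1. ∎

#### 4.3.4. Consequences

**Corollary 1 (comparison with IUV).** *Let $\beta=1$ and $1\le q\le m-2$. If (5) holds, then $\hat q_1=q$. If also $h\le\mu$, then $\hat q_t=q$ for all $t$.*

**Proof.** The choice $v=\xi_i$ in (6) gives $u_{t,i}\le\Sigma_{ii}$. By Proposition 1, $\hat q_t\ge\#\{j:\lambda_j>1\}\ge q$. The reverse inequality is (3) for $t=1$ and Theorem 1 in general. ∎

**Corollary 2 (independent and quasi-independent variables).** *Suppose that, besides the $q$ sources of (1), each variable in an unknown set $J$ has one private source, whose variance is included in $\psi_i$. Assume the hypotheses of Theorem 1. Assume also that the sensor noise variance of every variable $i$ is at most $\nu\Sigma_{ii}$, for a known $\nu$. Then*

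$$\hat q_t+\#\{i:d_{t,i}>\nu C_{ii}\}\le q+|J|.$$

*Equality holds if $\gamma>\beta a_t$ and $\psi_i>\beta a_t\nu\Sigma_{ii}$ for all $i\in J$.*

**Proof.** For $i\notin J$ we have $d_{t,i}\le\psi_i\le\nu C_{ii}$. For $i\in J$, the last condition gives $d_{t,i}\ge\psi_i/a_t>\nu\beta\Sigma_{ii}\ge\nu C_{ii}$. Theorem 1 handles $\hat q_t$. ∎

A fully independent variable has $\psi_i=\Sigma_{ii}$, so it is counted once $\nu\beta a_t<1$. Some information such as $\nu$ is unavoidable, because a Gaussian private source cannot otherwise be told from sensor noise.

**Corollary 3 (finite samples).** *In the setting of Lemma 1, let $\varepsilon\le1/10$, $h\le\mu<1/2$ and $\gamma>1+30\varepsilon/(1-2\mu)$. Then $\gamma>\gamma^*$, and with probability at least $1-\alpha$ we have $\hat q_t=q$ for all $t>\beta/(\gamma-\gamma^*)$.*

**Proof.** From $\beta=(1-\mu)a_++\mu/a_+$ and $1/a_+\ge2-a_+$ we obtain

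$$a_+\le1+\frac{\beta-1}{1-2\mu}\qquad(\mu<1/2). \tag{12}$$

Here $\beta-1\le10\varepsilon\le1$. Thus $\gamma^*\le1+3(\beta-1)/(1-2\mu)<\gamma$, and Theorem 1 applies. ∎

For fixed $\mu<1/2$, fixed $\alpha$ and $\gamma\le2$, a sample of order $m/(\gamma-1)^2$ therefore suffices, even when $q$ is proportional to $m$. This order is known to be necessary already for detecting one source in white noise [17].

**Remark 1 (additive errors).** The same argument works for the additive perturbations considered in [9–11]. Suppose that $\Sigma\preceq C\preceq\Sigma+\rho I$, and that the unweighted projector onto the range of $E$ has diagonal entries at most $\mu<1/2$. Keep the formula for $u_{t,i}$ and $D_0=0$, but set

$$c_0=\max_iC_{ii},\qquad c_t=\frac{\rho+\mu c_{t-1}}{1-\mu},\qquad D_t=U_t-c_tI\quad(t\ge1).$$

For each $i$ there is a $v$ with $v_i=1$, $E^Tv=0$ and $\|v\|^2\le1/(1-\mu)$. By induction, as in (10) and (11),

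$$\psi_i\le u_{t,i}\le\psi_i+\rho\|v\|^2+c_{t-1}(\|v\|^2-1)\le\psi_i+c_t .$$

Hence $\|C-U_t-EE^T\|\le c_t$, and $c_t\to\rho/(1-2\mu)$. With $\rho$ and $\mu$ known, the signal covariance is thus recovered stably over the whole range of leverages covered by the exact theorem of [8].

### 4.4. Limitation of every selection criterion

**Theorem 2.** *Let $0<\mu<1$, $\beta\ge1$ and $1\le\gamma_0<\gamma^*(\mu,\beta)$. For all sufficiently large $m$, there are two models $(E,\Psi)$ and $(E',\Psi')$ with the following properties:*

1. *They have $q$ and $q-1$ sources respectively, for some $q\ge2$.*
2. *Both have leverages at most $\mu$ and gap greater than $\gamma_0$.*
3. *$EE^T+\Omega=E'E'^T+\Omega'$ for some noise covariances with $\Psi\preceq\Omega\preceq\beta\Psi$ and $\Psi'\preceq\Omega'\preceq\beta\Psi'$.*

*If $\beta=1$ and $\mu>1/2$, and the leverage bound is imposed on the first model only, the same holds for $1\le\gamma_0<1/(1-\mu)$.*

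The proof is in Appendix A. The common matrix in statement 3 satisfies Hypothesis 1 for both models, so $\gamma^*$ cannot be lowered in Theorem 1. With Gaussian sources and noise, the two processes have the same distribution. No criterion can distinguish them, whatever the sample size.

### 4.5. Case of unknown leverages

If $\mu$ is chosen below $h$, the bounds of Theorem 1 may fail. We therefore try several values of $\mu$ and check each outcome.

For a positive diagonal $U$, let $\delta_1\le\dots\le\delta_m$ be the eigenvalues of $S=U^{1/2}C^{-1}U^{1/2}$. For $1\le\ell<m$, let $P$ project onto the eigenvectors of $\delta_1,\dots,\delta_\ell$, and put $\eta=\max_iP_{ii}$. We say that $U$ *certifies* $\ell$ if

$$\eta<\tfrac12\qquad\text{and}\qquad\delta_{\ell+1}>\beta\big[\delta_m-(1-2\eta)^2(\delta_m-\delta_\ell)\big]. \tag{13}$$

Run $t$ steps of (6) for each $\mu=(1-2^{-k})/2$, where $k$ is an integer with $2\le2^k\le t$. Discard a run if some $C-D_s$ is not positive semidefinite. Let $\tilde q_t$ be the largest of $\hat q_1$ and the integers certified by the final matrices $U_t$.

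**Theorem 3.** *Under Hypothesis 1 alone, $\hat q_1\le\tilde q_t\le q$. Moreover, $\tilde q_t=q$ in each of the following cases:*

1. *$h<1$ and $\gamma>\beta^2/(1-h)$;*
2. *$h<1/2$, $\beta-1\le\theta\omega^3/40$ and $t\ge40/(\theta\omega^2)$, where $\theta=1-1/\gamma$ and $\omega=1-2h$.*

The proof is in Appendix B. By Corollary 1, $\tilde q_t$ is also exact under the IUV conditions (5) when $\beta=1$ and $q\le m-2$.

For $\beta=1$, Theorems 2 and 3 determine the cost of not knowing the leverages. Consider the criteria that overestimate $q$ for no model. To be exact on all models with $h\le\mu$, the best of them needs the gap threshold $1$ if $\mu<1/2$, and $1/(1-\mu)$ if $\mu>1/2$. The estimate $\tilde q_t$ attains both as $t$ grows.

## 5. Illustrative examples

### 5.1. Two sources of unequal strength

Take $p_1=\frac12(1,1,1,1)^T$, $p_2=\frac12(1,1,-1,-1)^T$ and

$$\Sigma=I+(\gamma_1-1)p_1p_1^T+(\gamma_2-1)p_2p_2^T,\qquad\gamma_1>\gamma_2>1 .$$

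Here $q=2$ and $h=1/2$. From (4),

$$\frac{\mathrm{IUV}(1)}{\mathrm{IUV}(2)}=\frac{4\gamma_2}{\gamma_1+\gamma_2}.$$

So IUV fails whenever $\gamma_1>3\gamma_2$, however large $\gamma_2$ is.

With $\mu=1/2$ and $\beta=1$, we have $a_t=1+1/t$ and $U_t=u_tI$. For $\gamma_1=10$ and $\gamma_2=1.2$, Eq. (7) gives $u_1=15/11>\gamma_2$ and $u_2\approx1.162<\gamma_2$. Thus IUV and both counts in (3) fail, whereas CUV is exact at its second step.

### 5.2. Two indistinguishable processes

Consider

$$\Sigma=\begin{bmatrix}3&1&3\\1&3&3\\3&3&12\end{bmatrix}.$$

With $\Psi=\operatorname{diag}(1,1,6)$, this is a model with $q=2$, $h=7/8$ and $\gamma=2$. With $\Psi=\operatorname{diag}(2,2,3)$, it is a model with $q=1$, $h=3/4$ and $\gamma=5$. Both gaps are below $\gamma^*(7/8,1)=7$. By Theorem 2, larger systems show the same ambiguity with both gaps above any given number less than $7$.

## 6. Conclusions

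Compensating the unreconstructed variance for propagated noise removes the restriction on the signal spectrum in the IUV theorem. Given a leverage bound $\mu$ and a relative covariance error $\beta$, the resulting criterion is exact above the gap $\gamma^*(\mu,\beta)$, and no smaller gap suffices in all dimensions.

This optimality is a worst-case statement under Hypothesis 1. For sampling error alone, we obtain the optimal order of $N$ at fixed $\mu<1/2$, but not the optimal constant, and $N$ must exceed a multiple of $m$. For unknown leverages, we have not determined the threshold at $h=1/2$ or the best power of $\omega$ in Theorem 3.

## Appendix A. Proof of Theorem 2

### A.1. Choice of parameters

By continuity, choose $\mu'\in(0,\mu)$ with $\gamma^*(\mu',\beta)>\gamma_0$. Then choose $n\ge2$ with $(1-1/n)(1-\mu')>1-\mu$. We need $K\ge1$ and numbers $b_0,\dots,b_K\ge1$ such that

$$(1-\mu')b_k+\frac{\mu'}{b_{k-1}}=\beta\quad(1\le k\le K),\qquad\beta b_K>\gamma_0. \tag{A.1}$$

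If $\beta>1$, start from $b_0=1$. This value lies strictly between the two fixed points of the increasing map $b\mapsto(\beta-\mu'/b)/(1-\mu')$. The sequence therefore increases to $\gamma^*(\mu',\beta)/\beta$, and a large $K$ works.

If $\beta=1$, then $\mu'>1/2$ by (9). Take $K=1$ and $b_0=b_1=\mu'/(1-\mu')$.

In both cases, $b_k\ge(\beta-\mu')/(1-\mu')\ge\beta$ for $k\ge1$.

### A.2. Variables and noise covariances

The variables are divided into groups, which are arranged in layers $K,K-1,\dots,0$. The coordinate space of each group has an orthonormal basis consisting of one constant vector, its *mean vector*, and further vectors called its *contrasts*.

Layer $K$ is a single group, with mean vector $z$. For each contrast $c$ in a layer $k\ge1$, create one group in layer $k-1$ and call its mean vector $\bar c$. All groups have $n$ variables, except that the groups of layer $0$ are singletons when $\beta=1$.

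The whole space is then the orthogonal sum of the line through $z$, the planes $\operatorname{span}(c,\bar c)$, and the lines through the contrasts of layer $0$.

Set $\Psi=I$. On layer $k$, let $\Psi'$ equal $b_k$ if $K-k$ is even and $1/b_k$ if $K-k$ is odd. Every summand is invariant under $\Psi'$. On each summand, define a vector $w$ and the blocks of $\Omega$ and $\Omega'$ as follows, where $y=\sqrt{1-\mu'}\,c+\sqrt{\mu'}\,\bar c$.

| Summand | $w$ | $\Omega$ | $\Omega'$ |
|---|---|---|---|
| Line through $z$ | $z$ | $\Psi$ | $\beta\Psi'$ |
| Plane with $c$ in layer $k$, $K-k$ even | $y$ | $\beta\Psi$ | $\Psi'$ |
| Plane with $c$ in layer $k$, $K-k$ odd | $\Psi'^{-1/2}y$ | $\Psi$ | $\beta\Psi'$ |
| Line through a contrast $c$ of layer $0$ | $c$ | $\Psi$ | $\Psi'$ |

The required bounds on $\Omega$ and $\Omega'$ hold block by block. Put

$$Z=\Omega'-\Omega-(\beta b_K-1)zz^T .$$

Then $w^TZw=0$ in every row of the table. For $z$, this follows from $z^T\Omega'z=\beta b_K$. On each plane, (A.1) gives $w^T\Omega w=w^T\Omega'w=\beta$. The last row occurs only for $\beta>1$, where $b_0=1$.

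Since $Z$ is block diagonal, its bilinear form vanishes on the span $W$ of all the vectors $w$.

### A.3. Source matrices

Let the columns of $F$ be an orthonormal basis of $W^\perp$, and put $G=(I-\frac12FF^T)ZF$. Then

$$FG^T+GF^T=Z-(I-FF^T)Z(I-FF^T)=Z .$$

For $\tau>0$, define

$$F_\pm=F\pm\frac{G}{2\tau^2},\qquad E=\big[\sqrt{\beta b_K-1}\,z,\ \ \tau F_+\big],\qquad E'=\tau F_- .$$

We obtain $EE^T-E'E'^T=(\beta b_K-1)zz^T+Z=\Omega'-\Omega$, which is statement 3.

As $\tau\to\infty$, we have $F_\pm\to F$, and $[z,F]$ has orthonormal columns. For large $\tau$, the ranks of $E$ and $E'$ are therefore $q=\dim W^\perp+1$ and $q-1$. This is statement 1.

The gap of the second model tends to infinity. For $\tau^2\ge\beta b_K-1$,

$$EE^T\succeq(\beta b_K-1)(zz^T+F_+F_+^T),$$

and the last factor tends to a projector of rank $q$. The gap of the first model thus has lower limit at least $\beta b_K>\gamma_0$.

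### A.4. Leverages

The leverages converge to those of the source matrices $[z,F]$ and $F$. It suffices to show that these limits are below $\mu$.

Let $\Phi$ be $\Psi$ or $\Psi'$, according to the model. The vectors $\Phi^{1/2}w/\|\Phi^{1/2}w\|$ with $w\ne z$ are orthonormal, and they are orthogonal to the whitened limiting source space. Hence the limit of $1-h_i$ is at least the sum of their squared $i$th entries.

On a plane with $c$ in layer $k$, the squared component of this unit vector along $c$ is $1-\mu'$ for one model and $(1-\mu')b_k/\beta\ge1-\mu'$ for the other. The contrasts of a group of size $n$ satisfy $\sum_cc_i^2=1-1/n$. In the limit, every variable of a layer $k\ge1$ therefore has

$$1-h_i\ge(1-1/n)(1-\mu')>1-\mu .$$

In layer $0$ with $\beta>1$, the last row of the table gives $1-h_i\ge1-1/n>1-\mu$. In layer $0$ with $\beta=1$, the vector $\bar c$ is a coordinate vector. The squared components along it are $\mu'$ and $\mu'/b_0=1-\mu'$, and both exceed $1-\mu$.

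This proves statement 2 for large $\tau$. Appending variables that contain only noise extends the construction to every larger $m$.

For the last assertion, choose $\mu'\in(1/2,\mu)$ with $1/(1-\mu')>\gamma_0$, and choose $n$ as before. Take $K=1$ and $b_0$ so large that $b_1=(1-\mu'/b_0)/(1-\mu')>\gamma_0$. Then (A.1) holds. The only step that changes is the leverage bound in layer $0$ of the second model, which is no longer required. ∎

## Appendix B. Proof of Theorem 3

We cancel the unknown diagonal by subtracting a conjugate of the matrix, an idea known in array processing as covariance differencing [18]. To reach leverage $1/2$, we conjugate by matrix-valued diagonal entries.

### B.1. A norm estimate

**Lemma 2.** *Let $P\ne0$ be a real orthogonal projector with $\eta=\max_iP_{ii}<1/2$, and let $\epsilon>0$. There are $d\ge1$ and $d\times d$ unitary matrices $V_1,\dots,V_m$ such that $V=\bigoplus_iV_i$ satisfies*

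$$\|(P\otimes I_d)V(P\otimes I_d)\|^2\le4\eta(1-\eta)+\epsilon .$$

**Proof.** Write $P=BB^T$, where $B$ has orthonormal columns and rows $f_i^T$. Then $\sum_if_if_i^T=I$ and $\|f_i\|^2\le\eta$. The norm to be estimated is $\|\sum_if_if_i^T\otimes V_i\|$.

Let $L$ be the left regular representation of the free group on $g_1,\dots,g_m$. Haagerup and Thorbjørnsen [19] proved that there are finite-dimensional unitary representations $\pi_d$ with $\|\pi_d(a)\|\to\|L(a)\|$ for every element $a$ of the group algebra. The induced $*$-homomorphism into $\prod_dM_d/\bigoplus_dM_d$ is isometric, hence completely isometric. With matrix coefficients, the upper limit of the norms is therefore still the norm under $L$. It suffices to prove that

$$A=\sum_if_if_i^T\otimes L(g_i)\qquad\text{satisfies}\qquad\|A\|\le2\sqrt{\eta(1-\eta)}.$$

We use the standard weighted estimate on a tree; the scalar case goes back to Kesten and to Akemann and Ostrand [20]. For finitely supported vector-valued functions $x,y$ on the group,

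$$|\langle y,Ax\rangle|\le\sum_{g}\sum_i|f_i^Ty(g_ig)|\,|f_i^Tx(g)| .$$

Take two copies of the group, carrying the values of $x$ and $y$. Join $g$ in the first copy to $g_ig$ in the second by an edge labelled $i$. By freeness, this graph is a forest, and each vertex meets one edge of each label. Choose a root in each component.

Put $\sigma=\sqrt{\eta/(1-\eta)}<1$. On each edge, bound the product by $\sigma/2$ times the squared factor at the parent plus $1/(2\sigma)$ times the squared factor at the child. A vertex with value $\phi$ whose parent edge has label $i$ then contributes

$$\tfrac12\big[\sigma\|\phi\|^2+(\sigma^{-1}-\sigma)|f_i^T\phi|^2\big]\le\sqrt{\eta(1-\eta)}\,\|\phi\|^2 .$$

A root satisfies the same bound. Summing over the vertices gives $|\langle y,Ax\rangle|\le\sqrt{\eta(1-\eta)}\,(\|x\|^2+\|y\|^2)$, as required. ∎

### B.2. Absence of overestimation

Inequality (10) with $t=1$ does not use the leverages. So $U_1\succeq\Psi$ and $\hat q_1\le q$ for every model. It remains to show that a certified $\ell$ is at most $q$.

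Let $U$ certify $\ell$, and put $T=U^{1/2}\Sigma^{-1}U^{1/2}$. Hypothesis 1 gives $S\preceq T\preceq\beta S$, so

$$\delta_{\ell+1}(I-P)\preceq T\preceq\beta\big[\delta_mI-(\delta_m-\delta_\ell)P\big]. \tag{B.1}$$

Also $T=U\Psi^{-1}-M$, where $M=U^{1/2}(\Psi^{-1}-\Sigma^{-1})U^{1/2}$ is positive semidefinite of rank $q$.

Choose $\epsilon>0$ so small that $\chi=(1-2\eta)^2-\epsilon$ is positive and (13) still holds with $\chi$ in place of $(1-2\eta)^2$. Take $V$ from Lemma 2, and tensor all other matrices with $I_d$ without changing their names. Since $V$ commutes with $U\Psi^{-1}$,

$$VTV^*-T=M-VMV^*\preceq M .$$

This matrix has at most $qd$ positive eigenvalues.

Put $Q=VPV^*$, so that $\|QP\|^2=\|PVP\|^2\le1-\chi$. For $p\ne0$ in the range of $P$, let $x=(I-Q)p$. Then $\|x\|^2\ge\chi\|p\|^2$, so these vectors, together with zero, form a subspace of dimension $\ell d$. Moreover,

$$\|Px\|\,\|p\|\ge\langle p,x\rangle=\|x\|^2,$$

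which gives $\|Px\|^2\ge\chi\|x\|^2$. Using $Qx=0$ and (B.1), we obtain

$$x^*(VTV^*-T)x\ge\big(\delta_{\ell+1}-\beta[\delta_m-\chi(\delta_m-\delta_\ell)]\big)\|x\|^2>0 .$$

Therefore $\ell d\le qd$, and $\tilde q_t\le q$.

### B.3. Exactness

By B.2, we may assume $q\ge1$, so that $h>0$. Case 1 follows from Theorem 1 with $t=1$ and $\mu=h$.

In case 2, choose $k\ge1$ with $\omega/2<2^{-k}\le\omega$. Then $2^k\le t$ and $\mu=(1-2^{-k})/2\ge h$, so this run is performed and is not discarded. Put $\rho=\theta\omega^2/10$. By (12) and Theorem 1,

$$(a_t-1)+(\beta-1)\le\frac{3(\beta-1)}{\omega}+\frac1t\le\rho .$$

Let $T_0=\Psi^{1/2}\Sigma^{-1}\Psi^{1/2}$ and $S_0=\Psi^{1/2}C^{-1}\Psi^{1/2}$. Then $\|S_0\|\le1$ and $\|S_0-T_0\|\le\beta-1$. For $U=U_t$, we have $S=\Gamma S_0\Gamma$ with a diagonal matrix $I\preceq\Gamma\preceq\sqrt{a_t}\,I$. Hence $\|S-S_0\|\le a_t-1$, and $\|S-T_0\|\le\rho$.

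The matrix $T_0$ has $q$ eigenvalues at most $1-\theta$, and it is the identity on the range of $I-P_0$. Weyl's inequalities give

$$\delta_q\le1-\theta+\rho,\qquad1-\rho\le\delta_{q+1}\le\delta_m\le1+\rho .$$

Take $\ell=q$, and let $B$ hold orthonormal eigenvectors of $S$ for $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_q)$. The identity $(I-P_0)(S-T_0)B=(I-P_0)B(\Delta-I)$ and the equality of the ranks of $P$ and $P_0$ give

$$\|P-P_0\|=\|(I-P_0)B\|\le\frac{\rho}{\theta-\rho}\le\frac\omega9 .$$

Thus $1-2\eta\ge7\omega/9>0$ and $(1-2\eta)^2\theta\ge6\rho$. The bracket in (13) is a convex combination of $\delta_m$ and $\delta_q$, with weight $(1-2\eta)^2$ on $\delta_q$. It is therefore at most $1-5\rho$. Since $\beta\le1+\rho$,

$$\beta(1-5\rho)<1-\rho\le\delta_{q+1}.$$

So $U_t$ certifies $q$, and $\tilde q_t=q$. ∎
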